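# A Trichotomy for Fuzzy Petri Nets That Compute With Words

Claude

*Autonomous unpublished manuscript*

*Abstract*— The fuzzy Petri nets for computing with words of Cao and Chen combine truth degrees by minimum and maximum, and accept the same languages as finite fuzzy automata. We determine the effect of other connectives, for nets with silent transitions and arbitrary real constants. Take any set of continuous cancellative connectives (such as Archimedean t-norms, Archimedean t-conorms, and strictly increasing means) and of hedges, where hedges have finitely many fixed points and come with their inverses. We prove that the supports of the accepted languages are exactly the regular languages, or are exactly the coverability languages of reset Petri nets, or include all recursively enumerable languages. An explicit criterion separates the three cases. Zadeh's hedges *very* and *more or less* give the middle case. If the set contains a cancellative connective, the nets accept either only regular languages or all languages. For arbitrary connectives, we also prove that a single net not bisimilar to a finite system makes bisimilarity undecidable for the nets built from its connectives and constants, together with 0 and 1.

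## I. INTRODUCTION

A linguistic description consists of more than its primary terms. People strengthen a term with *very*, weaken it with *more or less*, and trade one requirement against another. Zadeh modeled such constructions by operations on truth degrees [24], and they belong to the basic vocabulary of his computing with words (CW) [25]. A computational theory of CW should therefore say how much computing power each choice of operations carries.

Formal models of CW began with the fuzzy automata of Ying [23] and of Cao, Ying, and Chen [3]. Cao and Chen [2] then introduced a concurrent model, the fuzzy Petri nets for computing with words (FPNCWs). Classical Petri nets are stronger than finite automata, yet FPNCWs turned out to accept the same languages as finite fuzzy automata for computing with words (FACWs). The reason is that minimum and maximum never create a new truth degree. That paper closes by asking which model is preferable, and by proposing to compare the two by bisimulation.

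Many fuzzy Petri nets do create new degrees, since they use products [4] or general triangular norms [22]. For automata, several algebraic conditions are known to keep the behavior finite-state, exactly or approximately. They include local finiteness [6], [15], conditions on a t-norm [14], and past-finite monotonicity [5]. In the other direction, particular arithmetic systems are very powerful. Probabilistic automata accept uncountably many languages [19], saturated-linear neural networks with real weights accept all languages [21], and networks with certain other activation functions are universal [12]. To our knowledge, the boundary between these behaviors has not been located for fuzzy connectives, and it has not been known what lies between them.

This paper gives the classification for all sets of cancellative connectives and hedges that are *standard* in the sense of Definition 1. With silent transitions and real constants, there are three levels: finite automata, reset Petri nets, and at least Turing machines (Theorem 4). The main step is Theorem 3. It says that all languages are accepted as soon as one term $\psi(x,y)$ is continuous and strictly increasing near one interior point where $\psi(x,y)=x$. No smoothness, algebraic identity, or negation is assumed. We then show, for arbitrary connectives, that nets cannot exceed finite systems up to bisimulation while bisimilarity stays decidable (Theorem 5).

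Several ingredients come from earlier work. Theorem 1 adapts the well-quasi-order argument of Blok and van Alten [1]. The case distinction behind Theorem 3 is modeled on the alternative between crossed elements and translations in one-dimensional dynamics [18]. Storing a language in a real number goes back to [19], [21], and weak computation by counters is a standard Petri net technique (see [20]). The closest precedents of Theorem 5 are Jančar's undecidability theorem for Petri nets [9] and the work of Zetzsche, Kuske, and Lohrey [26], who obtain counters from the Myhill–Nerode classes of any nonregular language by Boolean operations and rational transductions. Our proof combines a stage comparison in the spirit of [17] with Defender's forcing [10].

Section II introduces the connectives and the nets. Section III classifies their languages, Section IV treats bisimulation, and Section V discusses the scope of the results. The proofs are collected in Appendix A.

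## II. CONCURRENCY MODEL WITH GENERAL CONNECTIVES

We first describe the operations on truth degrees and then build them into the nets of [2].

### A. Fuzzy Connectives

Write $\wedge$ and $\vee$ for minimum and maximum. A *connective* is a map $\varphi:[0,1]^k\to[0,1]$, $k\ge1$, that is nondecreasing in each argument. It is *conjunctive* if always $\varphi(x)\le x_1\wedge\cdots\wedge x_k$, and *disjunctive* if always $\varphi(x)\ge x_1\vee\cdots\vee x_k$. All t-norms are conjunctive, and all t-conorms are disjunctive.

*Definition 1:*
1) A connective $\varphi$ of $k\ge2$ arguments is *cancellative* if it is continuous, $\varphi(0,\ldots,0)=0$, $\varphi(1,\ldots,1)=1$, and it is strictly increasing in each argument on the open set
$$\Omega_\varphi=\{x\in(0,1)^k:0<\varphi(x)<1\}.$$
2) A *hedge* is an increasing homeomorphism of $[0,1]$ with finitely many fixed points.
3) A set $\Phi$ of connectives is *standard* if each member is cancellative or is a hedge whose inverse belongs to $\Phi$.

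Continuous Archimedean t-norms and t-conorms, including the Łukasiewicz operations, are cancellative in this sense [11]. So are weighted power means with positive weights. The hedges *very* $(x^2)$ and *more or less* $(\sqrt x)$ are inverse to each other. Powers $h^n$ of a map always refer to composition.

A *term over $\Phi$* is an expression formed from variables, constants in $[0,1]$, $\wedge$, $\vee$, and members of $\Phi$. Thus minimum and maximum are always available.

### B. Fuzzy Petri Nets Over a Set of Connectives

*Definition 2:* A *$\Phi$-net* is a tuple $\mathcal N=(P,T,I,O,\alpha,\beta,M_0,M_1,\widetilde\Sigma,l)$, where:
1) $P$ and $T$ are finite sets of places and transitions, and $I(t),O(t)\subseteq P$ are the input and output places of $t$.
2) $\alpha(t)\in(0,1]$ is the threshold of $t$.
3) For $p\in O(t)$, $\beta(t,p)$ is a term over $\Phi$ in the variables $x_q$, $q\in I(t)$.
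4) $M_0,M_1:P\to[0,1]$ are the initial and final markings.
5) $\widetilde\Sigma$ is a finite set of words, that is, of fuzzy subsets of a set of symbols, and $l:T\to\widetilde\Sigma\cup\{\epsilon\}$ is a labeling. A transition labeled $\epsilon$ is *silent*.

The *constants* of $\mathcal N$ are the numbers occurring in $\alpha$, $\beta$, $M_0$, and $M_1$.

*Definition 3:* A transition $t$ is *enabled* at a marking $M:P\to[0,1]$ if $M(q)\ge\alpha(t)$ for all $q\in I(t)$. To fire it, evaluate each $\beta(t,p)$ at $x_q=M(q)$ and set the input places to $0$. Then replace the degree of each $p\in O(t)$ by its maximum with the value of $\beta(t,p)$. Writing $M\xrightarrow{s}M'$ for the firing of a sequence $s$, the *language* of $\mathcal N$ is
$$L_{\mathcal N}(S)=\sup\{M(p)\wedge M_1(p):p\in P,\ M_0\xrightarrow{s}M,\ l(s)=S\},$$
where $S\in\widetilde\Sigma^*$ and $\sup\emptyset=0$. We denote by $\mathcal L(\Phi)$ the class of supports $\{S:L_{\mathcal N}(S)>0\}$ of all $\Phi$-nets.

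An FPNCW is an $\emptyset$-net without silent transitions in which every $\beta(t,p)$ has the form $c\wedge\bigwedge_{q\in I(t)}x_q$.

*Example 1:* Let a single place stand for "the room is warm," with initial degree $1/4$ and final degree $1$. Two transitions have this place as input and output. The first is labeled *brief heating*, has threshold $1/4$, and returns $\sqrt x$. The second is labeled *brief airing*, has threshold $1/2$, and returns $x^2$. If heatings outnumber airings by $n$, the degree is $(1/4)^{2^{-n}}$, and airing is enabled exactly when $n\ge1$. The support consists of the strings in which no prefix has more airings than heatings. It is not regular.

We compare $\mathcal L(\Phi)$ with four classes of languages over finite alphabets:
$$\mathrm{REG}\subsetneq\mathrm{RESET}\subsetneq\mathrm{RE}\subsetneq\mathrm{ALL}.$$
Here REG, RE, and ALL consist of the regular, the recursively enumerable, and all languages. RESET consists of the coverability languages of Petri nets with reset arcs and silent transitions. Equivalently, these are accepted by final state by nondeterministic automata with silent moves and finitely many counters, which can be incremented, decremented when positive, and reset to zero. Emptiness is decidable for such automata [7], so their languages are recursive.

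## III. LANGUAGE EXPRESSIVENESS

The first three subsections describe three kinds of behavior. The fourth shows that they lead to a complete classification of the standard sets.

### A. Connectives That Keep Nets Finite-State

The equivalence theorem of [2] extends, cut by cut, to connectives that all move degrees in the same direction. They need not be continuous or associative, and infinitely many markings may be reachable.

*Theorem 1:* Suppose that all members of $\Phi$ are conjunctive, or that all are disjunctive. Then $\{S:L_{\mathcal N}(S)>\lambda\}$ is regular for every $\Phi$-net $\mathcal N$ and every $\lambda\in[0,1)$. In particular, $\mathcal L(\Phi)=\mathrm{REG}$.

*Proof:* See Appendix A. ∎

*Remark 1:* A fuzzy language with finite range and regular cuts is accepted by a deterministic finite automaton with fuzzy final states, which is an FACW. Hence $\emptyset$-nets accept only FACW languages. The silent transitions and output terms of Definition 2 add no power by themselves.

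### B. Computing With Hedges

Example 1 suggests that a hedge turns a degree into a counter. Call a nonempty standard set of hedges *cyclic* if each of its finite subsets consists of integer powers of one hedge that has no fixed point in $(0,1)$.

*Theorem 2:* If $\Phi$ is a cyclic set of hedges, then $\mathcal L(\Phi)=\mathrm{RESET}$.

*Proof:* See Appendix A. ∎

For fixed finite sets of hedges and constants, both translations in the proof are effective. Thus, for nets over *very* and *more or less* with constants in $\{0,1/4,1/2,1\}$, emptiness is decidable [7] but not primitive recursive [20].

### C. Computing With Compensation

*Definition 4:* A term $\psi(x,y)$ is *compensatory* if it is continuous and strictly increasing in each variable on a neighborhood of some point $(x_0,y_0)\in(0,1)^2$ with $\psi(x_0,y_0)=x_0$.

Informally, the second argument can adjust the first slightly upward or downward without destroying information.

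*Theorem 3:* Let $\Phi$ be any set of connectives. If some term over $\Phi$ is compensatory, then $\mathcal L(\Phi)=\mathrm{ALL}$.

*Proof:* See Appendix A. ∎

A net can only check that a degree is large enough, and $\psi$ need not satisfy any identity. The proof extracts exact computation from one of two mechanisms, both visible in the next example.

*Example 2:* Let $\psi(x,y)=(x+y)/2$. Averaging twice with $1/4$ maps $[1/4,3/4]$ onto $[1/4,3/8]$, and averaging twice with $3/4$ maps it onto $[5/8,3/4]$. The images are disjoint, so a degree can record a binary string.

For the Łukasiewicz operations $\otimes$ and $\oplus$, the term $(x\oplus y)\otimes\frac34$ equals $x+y-\frac14$ near $(\frac12,\frac14)$. It only translates $x$, and we count by irrational translations instead. We shall see that whenever the first mechanism and its reverse are unavailable, $\psi$ acts by translations in a suitable coordinate.

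### D. The Trichotomy

*Theorem 4:* For every standard set $\Phi$, exactly one of the following holds.
1) All members of $\Phi$ are conjunctive or all are disjunctive, and $\mathcal L(\Phi)=\mathrm{REG}$.
2) $\Phi$ is a cyclic set of hedges, and $\mathcal L(\Phi)=\mathrm{RESET}$.
3) $\Phi$ is of neither form, and $\mathcal L(\Phi)\supseteq\mathrm{RE}$.

In case 3), $\mathcal L(\Phi)=\mathrm{ALL}$ whenever $\Phi$ contains a cancellative connective.

*Proof:* See Appendix A. ∎

For continuous triangular norms, cancellativity can be dropped.

*Proposition 1:* Let $\Phi$ be any set of continuous t-norms and t-conorms. If $x\otimes x<x<x\oplus x$ for some $x$, some t-norm $\otimes\in\Phi$, and some t-conorm $\oplus\in\Phi$, then $\mathcal L(\Phi)=\mathrm{ALL}$. Otherwise $\mathcal L(\Phi)=\mathrm{REG}$.

*Proof:* See Appendix A. ∎

*Example 3:* Theorems 1–4 give the following table.

| Connectives added to $\wedge,\vee$ | $\mathcal L(\Phi)$ |
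|---|---|
| any t-norms, and *very* | REG |
| any t-conorms, and *more or less* | REG |
| *very* and *more or less* | RESET |
| contrast intensification and its inverse | RE |
| $x^2$, $x^3$, and their inverses | contains RE |
| arithmetic mean | ALL |
| product and *more or less* | ALL |
| product and probabilistic sum | ALL |
| Łukasiewicz t-norm and t-conorm | ALL |

Contrast intensification [24] is the hedge $h$ equal to $2x^2$ on $[0,1/2]$ and to $1-2(1-x)^2$ on $[1/2,1]$. It fixes $1/2$, so case 3) applies. For the upper bound in that row, note that every reachable degree has the form $h^n(c)$ with $c$ a constant. For two constants $c,c'$, the set $\{n\in\mathbb Z:h^n(c)\ge c'\}$ is empty, a half-line, or $\mathbb Z$. Finitely many data therefore suffice to enumerate all runs.

Theorem 3 necessarily uses arbitrary real constants. For familiar connectives, rational constants already give the power of Turing machines.

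*Proposition 2:* Suppose that $\Phi$ contains either
1) a binary connective $\varphi$ with $\varphi(x,x)=x$ that is twice continuously differentiable near $(\frac12,\frac12)$, with positive first partial derivatives there, or
2) the product and the probabilistic sum $x+y-xy$.

Then every recursively enumerable language is the support of the language of a $\Phi$-net with rational constants.

*Proof:* See Appendix A. ∎

*Remark 2:* This fails for the Łukasiewicz pair, since a net whose constants are multiples of $1/n$ reaches only such multiples.

## IV. COMPARISON OF THE TWO MODELS BY BISIMULATION

A *bisimulation* between two labeled transition systems is a relation under which each step from either of two related states is matched by an equally labeled step from the other, with related targets. Two systems are *bisimilar* if some bisimulation relates their initial states. We apply this to the markings and firings of nets, treating $\epsilon$ as an ordinary label and ignoring final markings.

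*Theorem 5:* Let $\mathcal N$ be a net, over any connectives, that is not bisimilar to a finite transition system. Then bisimilarity is undecidable for the nets without silent transitions that use only the connectives and constants of $\mathcal N$ and the constants $0$ and $1$.

*Proof:* See Appendix A. ∎

For standard sets, comparison by languages and comparison by bisimulation draw the same boundary.

*Corollary 1:* For a standard set $\Phi$, the following are equivalent.
1) All members of $\Phi$ are conjunctive or all are disjunctive.
2) The language of every $\Phi$-net is a uniform limit of FACW languages.
3) Every $\Phi$-net is bisimilar to a finite transition system.
4) For all finite $\Phi_0\subseteq\Phi$ and $C\subseteq[0,1]$, bisimilarity of $\Phi_0$-nets with constants in $C$ is decidable.

*Proof:* See Appendix A. ∎

## V. DISCUSSION

Whether nets are stronger than automata as a model of CW depends on the connectives. Among standard sets, automata suffice up to arbitrarily small error exactly when all connectives move degrees in one direction. Cyclic sets of hedges give infinite-state behavior with recursive languages. Every other standard set gives at least the power of Turing machines. In particular, adding one mean, or an Archimedean t-norm together with an Archimedean t-conorm, changes the nature of the model.

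The results concern exact degrees and exact thresholds, and say nothing about noisy implementations. The language classes were identified with silent transitions allowed. The boundary of regularity does not depend on them: if a net has nonregular support, so does the net obtained by giving its silent transitions a fresh word as label.

We have not classified all nonstandard sets. A simple case that we leave open is $\{x^2,x^{1/3}\}$ without inverses. Another open problem is the full classification when constants must be rational. Proposition 2 and Remark 2 show that it divides the present third class.

## APPENDIX A

*Proof of Theorem 1:* Call $\Phi$ *finitary* if the following holds for all finite $\Phi_0\subseteq\Phi$, finite $C\subseteq[0,1]$, and upward closed $B\subseteq[0,1]$. The closure $V$ of $C$ under $\Phi_0$ has a $\Phi_0$-congruence with finitely many classes, each convex in $V$, such that $B\cap V$ is a union of classes.

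Suppose that $\Phi$ is finitary, and take for $\Phi_0$ and $C$ the connectives and constants of a net, with $0$ added. Intersect the congruences for the sets $[\alpha(t),1]$ and $(\lambda,1]$. The result has finitely many convex classes, and convexity makes it compatible with $\wedge$ and $\vee$. All reachable markings lie in $V^P$. Placewise congruent markings enable the same transitions, have congruent successors, and agree on whether $M(p)\wedge M_1(p)>\lambda$ for some $p$. Hence the net is bisimilar to a finite quotient, and the cut is regular. The inclusion $\mathrm{REG}\subseteq\mathcal L(\Phi)$ is obtained by using one place for each state of an automaton.

It remains to prove that a set of conjunctive connectives is finitary. The disjunctive case follows by reversing the order of $[0,1]$ and complementing $B$. Recall that a quasi-order is a well-quasi-order (wqo) if every infinite sequence has an earlier element below a later one. Finite products of wqos are wqos, as are finite strings over a wqo under embedding [8]. Variable-free terms over a finite signature form a wqo under homeomorphic embedding [13].

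If a variable-free term over $\Phi_0$ and $C$ embeds in another, the value of the second is at most that of the first. This follows by induction from conjunctivity and monotonicity. Thus $(V,\ge)$ is a wqo, and $V$ has no infinite strictly increasing sequence.

Call a map $x\mapsto\varphi(v_1,\ldots,x,\ldots,v_k)$ on $V$, with $\varphi\in\Phi_0$ and $v_i\in V$, *elementary*. Elementary maps are nondecreasing, lie below the identity, and form a wqo under pointwise $\ge$. By the theorem on strings, every infinite sequence $\pi_1,\pi_2,\ldots$ of compositions of elementary maps has $i<j$ with $\pi_j\le\pi_i$ pointwise.

Consider the sets $\pi^{-1}(B)\subseteq V$, where $\pi$ ranges over these compositions, including the identity. They are upward closed, so they form a chain under inclusion. The preceding paragraph excludes an infinite strictly ascending sequence of them. An infinite strictly descending sequence would yield an infinite strictly increasing sequence in $V$. The chain is therefore finite.

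Declare two points equivalent if they belong to the same members of this chain. The classes are convex, and $B\cap V$ is a union of classes. Elementary maps preserve the equivalence, so it is a congruence. ∎

The lower bounds are easier to describe by programs. A *program* over $\Phi$ has finitely many registers with given initial values and a finite directed graph with an initial and a final node. Each edge has a label in $\widetilde\Sigma\cup\{\epsilon\}$ and at most one instruction. An instruction is a test $x\ge c$ with $c>0$, or an assignment of a term to a register. A failed test blocks the run. The program is *positive* if, for some $\eta>0$, all registers are at least $\eta$ throughout all runs. Every program constructed below is positive.

*Lemma 1:* The characteristic function of the language of a positive program is the language of a $\Phi$-net.

*Proof:* Use a place for each node and each register. An edge becomes a transition whose inputs are its source node and the registers it mentions. Its threshold is $c$ for a test $x\ge c$, and $\eta$ otherwise. It outputs $1$ to the target node, the new value to an assigned register, and the old value to every other mentioned register. Initially the initial node has degree $1$ and the registers have their initial values. The final marking is $1$ at the final node and $0$ elsewhere. Firing sequences are exactly the runs of the program. ∎

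*Lemma 2:* Suppose that positive programs can represent an integer $n$, initially $0$, with routines for adding $1$, subtracting $1$, and testing $n=0$. Then they can simulate all counter machines, and $\mathrm{RE}\subseteq\mathcal L(\Phi)$.

*Proof:* Take a spare integer $m=0$. Repeat "decrease $n$, increase $m$" any number of times and test $n=0$. Then repeat "increase $n$, decrease $m$" any number of times and test $m=0$. This can be completed exactly when $n\ge0$, and it restores $n$. Applying it between a decrement and an increment tests $n\ge1$. Both branches of a zero test are now available. Counter machines with one-way input accept all recursively enumerable languages [16]. ∎

Let $\xi\in(0,1)$ be irrational and $\Lambda=(\mathbb Z+\xi\mathbb Z)\cap[0,1]$. A *$\xi$-ruler* consists of a strictly increasing map $\gamma:\Lambda\to(0,1]$ and unary terms $R_s$, for $s\in\{\pm\xi,\pm(1-\xi)\}$, such that
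$$R_s(\gamma(r))=\gamma(r+s)\quad\text{whenever } r,\,r+s\in\Lambda.$$

*Lemma 3:* If $\Phi$ has a $\xi$-ruler, then $\mathcal L(\Phi)$ contains every language that is recursively enumerable relative to the binary expansion of $\xi$.

*Proof:* Store $r\in\Lambda$ as the pair $(\gamma(r),\gamma(1-r))$. For $c\in\Lambda$, both $r\ge c$ and $r\le c$ are then threshold tests. We add $s$ by applying $R_s$ to the first register and $R_{-s}$ to the second.

Represent $n$ by some $r\equiv n\xi\pmod 1$. To increment, either test $r\le1-\xi$ and add $\xi$, or test $r\ge1-\xi$ and add $\xi-1$. To decrement, either test $r\ge\xi$ and add $-\xi$, or test $r\le\xi$ and add $1-\xi$. Since $\xi$ is irrational, $n=0$ exactly when $r\le0$ or $r\ge1$. So Lemma 2 applies.

To consult the oracle, set a spare pair to $r=0$ and increment it $2^j$ times. The second alternative is taken exactly $\lfloor2^j\xi\rfloor$ times. Counting these occasions gives the first $j$ digits of $\xi$. ∎

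*Lemma 4:* Let $\Delta=[u,v]\subset(0,1)$, and let $E_0,E_1:\Delta\to\Delta$ be continuous and strictly increasing, with $E_0(v)<E_1(u)$. If both maps are restrictions of terms, or both inverses are, then $\mathcal L(\Phi)=\mathrm{ALL}$.

*Proof:* For a binary string $s=s_1\cdots s_n$, put $\Delta_s=E_{s_1}\circ\cdots\circ E_{s_n}(\Delta)$. For fixed $n$, these intervals are disjoint and lie in lexicographic order. Say that a point *carries* an infinite binary sequence $\omega$ if it lies in $\Delta_s$ for every prefix $s$ of $\omega$. Such a point exists by compactness. A bar over a string or sequence denotes its bitwise complement.

Let $K=\{S_1,S_2,\ldots\}$ be a nonempty language, listed with repetitions if necessary. Fix a binary code of constant length for $\widetilde\Sigma\cup\{\#\}$.

Suppose that the inverses are terms. Let $\omega$ encode $\#S_1\#S_2\#\cdots$, and let registers $x,x'$ initially carry $\omega,\bar\omega$. The next bit of $\omega$ is $1$ exactly when $x\ge E_1(u)$, and is $0$ exactly when $x'\ge E_1(u)$. After verifying that it is $i$, apply $E_i^{-1}$ to $x$ and $E_{1-i}^{-1}$ to $x'$. The registers then carry the shifted sequences. The program reads blocks silently up to a freely chosen $\#$, uses the following words as its labels, and accepts at the next $\#$. Its language is $K$.

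Suppose instead that $E_0,E_1$ are terms. Let $\omega$ encode $\#S_1^R\#S_2^R\#\cdots$, where $R$ denotes reversal, and let $\theta,\theta'$ carry $\omega,\bar\omega$. Store a string $s$ as $x=\max\Delta_s$ and $x'=\max\Delta_{\bar s}$, starting from $x=x'=v$. Applying $E_i$ to $x$ and $E_{1-i}$ to $x'$ prepends the bit $i$. The test $x\ge\theta$ says that $s$ is lexicographically at least the prefix of $\omega$ of the same length. The test $x'\ge\theta'$ says that it is at most that prefix.

On input $S$, the program prepends the code of $\#$, then the code of each input word in turn, then the code of $\#$, and then arbitrary blocks. Finally it makes both tests. Some run succeeds exactly when $\#S^R\#$ occurs in the encoded list, that is, when $S\in K$. ∎

*Proof of Theorem 2:* Choose $g\in\Phi$ with $g(x)>x$ on $(0,1)$, and represent a counter value $n$ by $g^n(1/4)$. Incrementing applies $g$. Decrementing tests $x\ge g(1/4)$ and applies $g^{-1}$. Resetting assigns $1/4$. Lemma 1 gives $\mathrm{RESET}\subseteq\mathcal L(\Phi)$.

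Conversely, let the hedges of a net be powers of $h$, where $h(x)>x$ on $(0,1)$. Let $C$ consist of its constants and $1/2$, and let $c_*$ be the least positive member of $C$. Powers of $h$ distribute over $\wedge$ and $\vee$. We may therefore assume that all output terms are built by $\wedge,\vee$ from atoms $h^j(x_q)$ and $h^j(c)$, with $|j|\le m$ for some $m$. In a firing, each nonzero atom is at least $\eta=h^{-m}(c_*)$.

Orbits of $h$ accumulate only at $0$ and $1$. Hence
$$\{h^n(c):n\in\mathbb Z,\ c\in C\}\cap[\eta,1)=\{v_0<v_1<\cdots\}.$$
The map $h$ sends this set increasingly onto a final segment of itself, so $h(v_i)=v_{i+k}$ for a fixed $k$. Every reachable degree, and every value of a subterm in a firing, is $0$, $1$, or some $v_i$.

Give each place and each subterm a cell. The finite control records which of the three forms its value has, and a counter records $i$. We compute operations *weakly*: no completed execution leaves a cell above its correct value, and some execution leaves all values that are still needed exact. The values $0$ and $1$ are handled by the control. On counters we proceed as follows, where each loop is repeated any number of times.

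- To copy $x$ to $y$, reset $y$ and a spare counter $w$. Loop "decrement $x$, increment $y$ and $w$," and then loop "decrement $w$, increment $x$."
- For a minimum, reset the result, and loop "decrement copies of both arguments, increment the result."
- For a maximum, copy either argument.
- For $h^j$, add $jk$ to a copy.
- To test a threshold $v_i$, subtract $i$ and add it back.

These routines simulate one firing. By monotonicity, each completed sequence of simulated firings is a firing sequence of the net, and the stored marking is at most the true one. Every firing sequence also has an exact simulation. Accepting when some place with $M_1(p)>0$ has a nonzero stored degree therefore gives the support of $L_{\mathcal N}$. ∎

*Proof of Theorem 3:* Let $\psi$ be continuous and strictly increasing on $J\times Y$, where $J\ni x_0$ and $Y\ni y_0$ are open subintervals of $(0,1)$, and $\psi(x_0,y_0)=x_0$. Put $F_y(x)=\psi(x,y)$. For a nonempty sequence $w=(y_1,\ldots,y_n)$ in $Y$, put
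$$F_w=F_{y_n}\circ\cdots\circ F_{y_1},$$
$$D_w=\{x\in J:F_{(y_1,\ldots,y_i)}(x)\in J\text{ for }1\le i<n\}.$$
Each $F_w$ is a term. The set $D_w$ is an open interval, possibly empty, and does not depend on $y_n$. On it, $F_w$ is continuous and strictly increasing.

Case 1: There are $w$ and $a,b\in D_w$ with $F_w(a)=a$ and $F_w(b)\ne b$.

Let $[c,d]$ be the interval with endpoints $a,b$. Perturb $y_n$ by two different small amounts, both upward if $F_w(b)<b$ and both downward otherwise. This gives terms $f<g$ on $[c,d]$ that either both move the two endpoints strictly inward, or both move them strictly outward.

In the inward case, let $v$ be the least fixed point of $g$ in $[c,d]$. Since $f(c)>c$ and $f(v)<v$, the map $f$ has a greatest fixed point $u$ in $[c,v]$, and $u<v$. Both maps preserve $[u,v]$. Moreover, $f(x)<x$ on $(u,v]$ and $g(x)>x$ on $[u,v)$. Thus $f^n(v)\to u$ and $g^n(u)\to v$. For large $n$, Lemma 4 applies to $E_0=f^n$ and $E_1=g^n$.

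In the outward case, the inverses $g^{-1}<f^{-1}$ are defined on $[c,d]$ and move its endpoints inward. The same argument gives $E_0=g^{-n}$ and $E_1=f^{-n}$. Their inverses are terms, so Lemma 4 applies again.

Case 2: Every $F_w$ with a fixed point in $D_w$ is the identity on $D_w$.

In particular, $F_{y_0}$ is the identity on $J$. Choose $y_-<y_0<y_+$ in $Y$. Then choose $x_1\in J$ so slightly above $x_0$ that $F_{y_-}(x_1)<x_0$ and $F_{y_+}(x_0)>x_1$. Put $\Delta=[x_0,x_1]$. For any $x,x'\in\Delta$, exactly one $y\in Y$ satisfies $F_y(x)=x'$. We first prove the following.

$(*)$ If $x\in D_w\cap\Delta$ and $F_w(x)=F_y(x)\in\Delta$, then $F_w(x')=F_y(x')$ for every $x'\in D_w$ with $F_w(x')\in J$.

Put $z=F_w(x)$ and choose $\bar y$ with $F_{\bar y}(z)=x$. Then $F_{\bar y}\circ F_w$ fixes $x$, and $F_y\circ F_{\bar y}$ fixes $z$. Both are therefore the identity on their domains $D_{(w,\bar y)}$ and $D_{(\bar y,y)}$. For $z'=F_w(x')$, the first identity gives $F_{\bar y}(z')=x'\in J$. The second then gives $F_y(x')=z'$. This proves $(*)$.

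Next we divide $\Delta$ into equal steps. For each $n\ge1$ there is exactly one $y\in Y$ such that the points $F_y^i(x_0)$, $0\le i\le n$, lie in $\Delta$ and the last equals $x_1$. Uniqueness follows from strict monotonicity. For existence, fix $x_2\in J$ above $x_1$. For $y\in[y_0,y_+]$, the map $G_y=F_y\wedge x_2$ sends $[x_0,x_2]$ into itself and is at least the identity. The value $G_y^n(x_0)$ is continuous in $y$, equals $x_0$ at $y_0$, and exceeds $x_1$ at $y_+$. So it equals $x_1$ for some $y>y_0$. That orbit stays in $\Delta$, and the truncation is inactive on it. Write $A_n$ for the resulting map $F_y$.

Given $k,n\ge1$, choose $y$ with $F_y(x_0)=A_{kn}^k(x_0)$. By $(*)$, $F_y^m(x_0)=A_{kn}^{km}(x_0)$ for $m\le n$, so $F_y=A_n$ by uniqueness. Consequently
$$\gamma_0(m/n)=A_n^m(x_0)$$
is a well-defined, strictly increasing map from $\mathbb Q\cap[0,1]$ to $\Delta$.

For $x'\in\Delta$, let $y(x')$ satisfy $F_{y(x')}(x_0)=x'$. It is continuous in $x'$, and so $x*x'=F_{y(x')}(x)$ is continuous on $\Delta^2$. Passing to a common denominator and using $(*)$, we get $\gamma_0(r)*\gamma_0(s)=\gamma_0(r+s)$ for positive rationals with $r+s\le1$.

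Put $\gamma(0)=x_0$ and $\gamma(r)=\sup_{q<r}\gamma_0(q)$ for real $r\in(0,1]$. The map $\gamma$ is strictly increasing. Taking limits along strictly increasing rational sequences gives
$$\gamma(r)*\gamma(s)=\gamma(r+s)\qquad(r,s\ge0,\ r+s\le1),$$
the cases $r=0$ and $s=0$ being immediate.

For $s\in(0,1)$, let $R_s=F_{y(\gamma(s))}$, and let $R_{-s}$ be the map $F_{\bar y}$ that sends $\gamma(s)$ to $x_0$. Then $R_s(\gamma(r))=\gamma(r+s)$ whenever $r+s\le1$. Since $R_{-s}\circ R_s$ fixes $x_0$, the hypothesis of Case 2 gives $R_{-s}(\gamma(r+s))=\gamma(r)$. Thus $\Phi$ has a $\xi$-ruler for every irrational $\xi\in(0,1)$.

Given a language $K$, let the binary digits of $\xi$ in even positions list its characteristic function. Let those in odd positions form a sequence that is not eventually periodic. Then $\xi$ is irrational, and $K\in\mathcal L(\Phi)$ by Lemma 3. ∎

*Proof of Theorem 4:* Theorems 1 and 2 settle the first two forms, and the three conclusions exclude one another. Assume that $\Phi$ has neither form. For a cancellative $\varphi$, write $\hat\varphi(x,y)=\varphi(x,y,\ldots,y)$. In Cases 1–3 we construct a compensatory term, so that Theorem 3 applies. In each construction, strictness holds because every cancellative connective is evaluated inside its set $\Omega$.

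Case 1: Some cancellative $\varphi\in\Phi$ is neither conjunctive nor disjunctive.

Suppose that no function $\varphi(x)-x_i$ vanishes on the connected set $(0,1)^k$. Then each has constant sign, and the signs agree, as one sees on the diagonal. By continuity, $\varphi$ would be conjunctive or disjunctive. Hence $\varphi(x)=x_i$ for some $i$ and some $x\in(0,1)^k$. Letting coordinate $i$ and one other coordinate vary gives a compensatory term.

Case 2: $\Phi$ contains a conjunctive cancellative $\varphi$ and a disjunctive cancellative $\sigma$.

By continuity at the corners, choose $x_0>0$ with $\hat\sigma(x_0,x_0)<1$, and then $z\in(\hat\sigma(x_0,x_0),1)$ with $\hat\varphi(z,z)>x_0$. Since $\hat\sigma(x_0,z)\ge z$ and $\hat\varphi(z,x_0)\le x_0$, there are $y_0,c\in[x_0,z]$ with $\hat\sigma(x_0,y_0)=z$ and $\hat\varphi(z,c)=x_0$. The term $\hat\varphi(\hat\sigma(x,y),c)$ is compensatory.

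Case 3: $\Phi$ contains a hedge $h$ and a cancellative $\varphi$ that is conjunctive or disjunctive.

Suppose that $\varphi$ is disjunctive, and let $b$ be the least positive fixed point of $h$. Replacing $h$ by its inverse if necessary, assume that $h(x)>x$ on $(0,b)$. Choose $x_0>0$ with $\hat\varphi(x_0,x_0)<b$, and $n$ with $z=h^n(x_0)>\hat\varphi(x_0,x_0)$. Some $y_0\in[x_0,z]$ has $\hat\varphi(x_0,y_0)=z$, and $h^{-n}(\hat\varphi(x,y))$ is compensatory. The conjunctive case is the mirror image under $x\mapsto1-x$.

These three cases cover all the sets under consideration that contain a cancellative connective.

Case 4: $\Phi$ consists of hedges.

Let $G$ be the group they generate. Its elements are terms. Suppose first that some $g\in G$ fixes a point $a>0$ and moves a point $c>a$. We may assume $g(c)>c$. Represent $n\in\mathbb Z$ by $(g^n(c),g^{-n}(c))$. Both entries exceed $a$, and both are at least $c$ exactly when $n=0$. Lemma 2 applies.

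Suppose now that no such $g$ exists. A member of $\Phi$ has finitely many fixed points, so it then has none in $(0,1)$. Fix $h\in\Phi$ with $h(x)>x$ on $(0,1)$. We claim that no nonidentity $g\in G$ fixes a point $b\in(0,1)$.

Such a $g$ would be the identity on $[b,1]$ and would move some $c<b$, with no fixed point in $(0,c]$. We may assume $g(c)<c$, so that $g^n(c)\to0$. For large $n$, the map $g^n\circ h$ sends $h^{-1}(c)$ below itself and sends $b$ to $h(b)>b$. It therefore has a positive fixed point below the moved point $b$. This contradiction proves the claim.

We now use Hölder's theorem [18, Sec. 2.2]. If no nonidentity element of a group $G$ of increasing homeomorphisms of $(0,1)$ has a fixed point, then there is an injective homomorphism $\tau:G\to(\mathbb R,+)$ such that $\tau(g)>0$ exactly when $g(x)>x$ for all $x$.

If all ratios of nonzero elements of $\tau(G)$ were rational, every finitely generated subgroup of $G$ would be cyclic, and $\Phi$ would be a cyclic set. So, after positive rescaling, $\tau(G)$ contains $1$ and an irrational $\xi\in(0,1)$. Then $R_s=\tau^{-1}(s)$ and $\gamma(r)=\tau^{-1}(r)(1/2)$ form a $\xi$-ruler, and Lemma 3 applies. ∎

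*Proof of Proposition 1:* We use the ordinal sum theorem [11]. For a continuous t-norm $\otimes$, call the components of $\{x:x\otimes x<x\}$ its *blocks*. On the closure of a block, $\otimes$ is a rescaled continuous Archimedean t-norm. If $x,y$ do not share a block, then $x\otimes y=x\wedge y$. The dual statement holds for t-conorms.

Suppose that $x_0$ lies in a block $(a,b)$ of $\otimes$ and a block $(a',b')$ of $\oplus$. Choose $z\in(x_0,b\wedge b')$. By continuity there are $y_0\in(a',b')$ with $x_0\oplus y_0=z$ and $c\in(a,b)$ with $z\otimes c=x_0$. Then $(x\oplus y)\otimes c$ is compensatory.

Otherwise, the union $D$ of all t-norm blocks and the union $U$ of all t-conorm blocks are disjoint open sets. We show that $\Phi$ is finitary, which suffices by the proof of Theorem 1. Let $B$ be upward closed.

Suppose that the closure of each component of $D$ or $U$ lies wholly inside or wholly outside $B$. Then $x\otimes y\in B$ exactly when $x\wedge y\in B$, and $x\oplus y\in B$ exactly when $x\vee y\in B$. So $B$ and its complement define the required congruence.

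In the remaining case some component $(a,b)$, say of $D$, has $a\notin B$ and $b\in B$. Its endpoints lie outside $D\cup U$, and every block is contained in $(a,b)$ or disjoint from it. By the ordinal sum description, $\rho(x)=a\vee(x\wedge b)$ is a homomorphism for all members of $\Phi$. Also, $x\in B$ exactly when $\rho(x)\in B$. On $[a,b]$, the t-norms are conjunctive and the t-conorms equal $\vee$. The proof of Theorem 1 thus gives a suitable congruence on $\rho(V)$, and we pull it back along $\rho$. Components of $U$ are treated dually. ∎

*Proof of Proposition 2:* Put $e=1/2$. In case 1), let $f(x)=\varphi(x,e)$ and $\chi=\varphi$. The two partial derivatives of $\varphi$ at $(e,e)$ sum to $1$. In case 2), let $f(x)=\frac23(x+e-xe)=(x+1)/3$ and $\chi(x,y)=xy$. In both cases $f(e)=e$ and $\lambda=f'(e)\in(0,1)$. Moreover, $\chi(e,e)$ is a positive rational, and $\chi$ has positive partial derivatives at $(e,e)$.

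Choose rationals $a<e<b$ close to $e$. The sequences $f^n(b)-e$ and $e-f^n(a)$ are positive and decay geometrically. Since $f$ is twice continuously differentiable, their consecutive ratios differ from $\lambda$ by summable amounts. Each sequence therefore lies between two positive multiples of $\lambda^n$. By the mean value theorem,
$$\chi(f^n(b),f^m(a))-\chi(e,e)=\kappa\lambda^n-\kappa'\lambda^m,$$
where $\kappa,\kappa'$ lie between positive constants independent of $n,m$. For a sufficiently large fixed $k$, this is positive if $m\ge n+k$ and negative if $m\le n-k$. Hence
$$\chi\big(f^{2ki}(b),f^{2kj+k}(a)\big)\ge\chi(e,e)\iff i\le j.$$

Represent an integer by the number $i$ of increments and the number $j$ of decrements performed so far. Store each of the two numbers in both of the forms above, and increase it by applying $f^{2k}$. The zero test checks $i\le j$ and $j\le i$. Lemmas 1 and 2 apply, with $\eta$ chosen rational. ∎

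*Proof of Theorem 5:* For a pair $X=(M,M')$ of reachable markings of $\mathcal N$, let $d(X)$ be the length of a shortest transition sequence that can fire from $M$ but not from $M'$. Put $d(X)=\infty$ if there is none.

Step 1) Every positive integer is a value of $d$.

The reachable markings have infinitely many different sets of firing sequences, since equality of these sets is a bisimulation. For each $n$, there are only finitely many sets of sequences of length at most $n$. Thus $d$ has arbitrarily large finite values. If $2\le d(X)<\infty$, firing the first transition of a shortest witness in both markings lowers $d$ by exactly one.

Step 2) We simulate a two-counter machine by a game.

Attacker and Defender play on a finite graph whose vertices are divided between them, using six copies of $\mathcal N$. An edge may carry one action on one copy. The action *probes* a transition (it requires the transition to be enabled and changes nothing), *fires* it, or *restarts* the copy. Firings and restarts are placed on edges leaving Attacker's vertices. A player who cannot move loses, and Defender wins infinite plays.

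We can branch to a vertex $s_1$ if $t$ is enabled and to $s_2$ otherwise. Defender either probes $t$ and goes to $s_1$, or hands the move to Attacker. Attacker then either probes $t$ and wins, or goes to $s_2$. Attacker wins from this gadget exactly when he wins from the correct branch. In particular, we can branch on whether a pair of copies has $d=1$.

In a *turn* on a pair of copies, a player names a transition. If it is disabled in the first copy, nothing happens. If it is enabled in the first and disabled in the second, that player wins. Otherwise it fires in both. A player working on $X$ can win at turn $d(X)$ and no earlier.

In the *race* $(X,X',j)$, where $j=\pm1$, Attacker takes turns on $X$ and Defender on $X'$. The order is A, A, D, A, D, $\ldots$ for $j=1$, and D, A, D, A, $\ldots$ for $j=-1$. Attacker wins the race exactly when $d(X)$ is finite and $d(X)\le d(X')+j$.

Represent a counter value $n$ by a pair with $d=n+1$. Two pairs hold the counters, and the third is spare. Attacker *generates* a pair by restarting its copies and firing any sequences in them. Initially he generates both counter pairs, and loses unless both have $d=1$. Zero tests are branches on $d=1$.

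To change a counter $X$ by $j=\pm1$, Attacker generates the spare pair $X'$. Defender may start the race $(X',X,j)$, start the race $(X,X',-j)$, or accept. If she accepts, the two pairs exchange roles. Attacker wins both races exactly when $d(X')=d(X)+j$. He also wins when the machine halts.

By Step 1), Attacker can simulate correctly, so he wins if the machine halts. If it does not halt, Defender challenges the first incorrect update, and otherwise lets the play continue forever. Thus Attacker wins exactly when the machine halts from zero counters, which is undecidable [16].

Step 3) We turn the game into two nets.

Each action becomes a transition that also moves a control token of degree $1$. A probe has the inputs and threshold of $t$ and returns the degrees unchanged. A restart is split into two consecutive forced edges. The first outputs $1$ to all places of the copy, and the second consumes these tokens and outputs $M_0$.

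Give each edge $e$ its own word as label, write $s_e$ for its target, and take one further word $W$. Each vertex $s$ gets two control places $s,s'$. Every transition labeled $e$ performs the action of $e$. For an edge $e$ leaving a vertex $s$ of Attacker, add $s\xrightarrow{e}s_e$ and $s'\xrightarrow{e}s_e'$. For a vertex $s$ of Defender, add new control places $r_s$ and $r_{s,e}$ and, for all outgoing edges $e$ and $\tilde e\ne e$, the transitions
$$s\xrightarrow{W}r_s,\qquad s\xrightarrow{W}r_{s,e},\qquad s'\xrightarrow{W}r_{s,e},$$
$$r_s\xrightarrow{e}s_e,\qquad r_{s,e}\xrightarrow{e}s_e',\qquad r_{s,e}\xrightarrow{\tilde e}s_{\tilde e}.$$
The transition $s\xrightarrow{W}r_s$ has no action and is present even if $s$ has no outgoing edge. The two transitions into $r_{s,e}$ perform the probe of $e$, if it has one.

Let $\mathbf M$ denote the markings of the six copies. We claim that $(s,\mathbf M)$ and $(s',\mathbf M)$ are bisimilar exactly when Attacker does not win from $(s,\mathbf M)$.

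For one direction, relate all identical states. Relate $(s,\mathbf M)$ to $(s',\mathbf M)$ whenever Attacker does not win there. Also relate $(r_s,\mathbf M)$ to $(r_{s,e},\mathbf M)$ whenever $e$ is possible and leads to a position that Attacker does not win. This is a bisimulation. The step to $r_s$ is answered by the step to such an $r_{s,e}$, and every other step is answered by its counterpart with the same edge.

For the other direction, the game is finitely branching, so a winning strategy of Attacker wins within a bounded number of moves. We use induction on this bound. At a vertex of Attacker, a winning edge has a unique answer, and the induction hypothesis applies. At a vertex of Defender, the step to $r_s$ can only be answered by a step to $r_{s,e}$ for a possible edge $e$. The label $e$ then leads uniquely to $s_e$ and $s_e'$, and the induction hypothesis applies again. If no edge is possible, there is no answer at all.

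Hence the two nets that start in the two control places of the initial vertex are bisimilar exactly when the machine does not halt. ∎

*Proof of Corollary 1:* Assume 1). The proof of Theorem 1 gives 3). It also gives 4): for fixed $\Phi_0$ and $C$, a single finite quotient of $V$ serves all nets, so their finite quotients can be computed and compared. For 2), the language $\lceil kL_{\mathcal N}\rceil/k$ has finite range and regular cuts. By Remark 1 it is an FACW language, and it is within $1/k$ of $L_{\mathcal N}$.

Theorem 5 shows that 4) implies 3). Finally, suppose that 1) fails. The proofs of Theorems 2 and 4 give a positive program with a nonregular language $K$, and hence a net accepting its characteristic function. FACW languages have regular cuts, so none is within $1/3$ of this function. Thus 2) fails. Now add a transition with a fresh word that consumes the token of the final node. If the resulting net were bisimilar to a finite system, its label sequences would form a regular set, and $K$ would be regular. Thus 3) fails. ∎
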